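\documentclass[twoside,11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Critical batch size of component-wise clipping]{The Worst-Case Critical Batch Size of Bounded Component-Wise Clipping Schemes on Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Component-wise clipping changes the direction of a stochastic gradient, so that even small unbiased errors can make the iterates unbounded. We ask how large a batch is needed to prevent this. We consider bounded, odd, monotone clipping functions with bounded clipping levels and thresholds; this includes soft clipping, hard clipping and signSGD. The objective is smooth and strongly convex on $\R^d$ with condition number $\kappa$, and we take the worst case over all unbiased oracles whose variance is at most the squared norm of the gradient.

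The standard analysis requires a batch of order $d$. We prove that a batch size independent of $d$ suffices if $\kappa<3+2\sqrt2$. For every $\kappa>3+2\sqrt2$, the critical batch size lies between two powers of $d$ with exponents strictly between $0$ and $1$. As $\kappa\to\infty$, both exponents equal $1-(2+o(1))/\log_2\kappa$. The upper bound comes from an extension of the usual $\ell^1$ error estimate to $\ell^p$, for an asymptotically optimal range of $p>1$. The lower bound uses quadratics that amplify noise through a hierarchy of time scales, together with a state-dependent oracle that need not be Lipschitz continuous.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we wish to compute
\begin{equation*}
w_*=\arg\min_{w\in\R^d}F(w),
\end{equation*}
and that at the iterate $w_k$ we only have an estimate $g_k$ of $\nabla F(w_k)$, obtained by averaging a batch of $B$ independent samples. To cope with steep gradients and stiffness, \citet{WES} study schemes that clip each component of $g_k$ separately. Their leading example is
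\begin{equation}\label{eq:soft}
(w_{k+1})_i=(w_k)_i-\frac{\alpha_k\gamma_k\,(g_k)_i}{\gamma_k+\alpha_k|(g_k)_i|}.
\end{equation}
All their convergence theorems rest on the hypothesis
\begin{equation}\label{eq:moment}
\sup_{k\in\N}\E\big[\|w_k-w_*\|^3\big]<\infty .
\end{equation}
Since stability is the purpose of clipping, it is natural to ask how much noise is compatible with \eqref{eq:moment}. We study this question for the schemes
\begin{equation}\label{eq:scheme}
w_{k+1}=w_k-\gamma_k\,\phi(g_k/\beta_k),
\end{equation}
where $\phi$ is bounded, odd and nondecreasing, and acts on each component. We call $\gamma_k$ the \emph{level} and $\beta_k$ the \emph{threshold}. The choice $\phi(x)=x/(1+|x|)$, $\beta_k=\gamma_k/\alpha_k$ gives \eqref{eq:soft}, and $\phi=\sign$ gives signSGD.

Assume that one sample has variance at most $\|\nabla F(w)\|^2$. Two simple arguments then point to different answers. Using $F$ as a Lyapunov function, one compares the error with the gradient in $\ell^1$ and needs a batch of order $d$. On the other hand, the expected step of signSGD can only vanish where each partial derivative is bounded by the standard deviation of its estimate. Already for $B=2$ this rules out spurious equilibria, which suggests that the factor $d$ is an artifact of the proof.

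We show that neither answer is correct in general. For smooth, strongly convex objectives and bounded levels and thresholds, the worst-case batch size is independent of $d$ if the condition number $\kappa$ is less than $3+2\sqrt2$. Above this value it grows polynomially but sublinearly in $d$, with exponent
\begin{equation*}
1-\frac{2+o(1)}{\log_2\kappa}\qquad(\kappa\to\infty).
\end{equation*}

\section{Related Works}

For clipping by the Euclidean norm, stability is well understood. \citet{ES} prove a priori moment bounds for tamed SGD, and \citet{KHS} determine the bias of hard clipping. Under a strong growth condition, \citet{LK} show that a mild condition on the batch size removes this bias.

For component-wise methods, the basic estimate is that of \citet{BWAA}. It bounds the average of $\|\nabla F(w_k)\|_1$ for signSGD by discretization terms plus a multiple of $\|\sigma\|_1/\sqrt B$, where $\sigma$ is the vector of standard deviations of one sample. \citet{Naganuma} use this $\ell^1$ comparison to select batch sizes, and \citet{TYZ} give complexity lower bounds in the $\ell^1$ geometry. Failures of sign-based methods are known from adaptive filtering \citep{DJ} and from optimization \citep{KRSJ}. \citet{FRCS} give one-dimensional examples with large multiplicative noise. We are not aware of an earlier example in which the condition number stays fixed, the relative noise tends to zero, and the method still diverges.

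Several of our tools come from control theory. Cubic Lyapunov functions for saturated systems appear in \citet{LCS}, and \citet{Megretski} shows that a rate limiter in a unity feedback loop has $L^2$-gain at most $\sqrt2$. Lemma~\ref{lem:cubic} is a small-gain argument based on that idea, and we claim no novelty for its mechanism. The lower bound uses fast oscillations to modify a nonlinearity, as in the theory of dither \citep{ZS}. It also uses sampled feedback in the spirit of \citet{KS} and the stationary-policy argument of negative dynamic programming \citep{Strauch}.

Finally, our upper bound resembles the theorem of \citet{Meyers} for elliptic equations, in which an energy estimate extends to a range of exponents determined by the ellipticity ratio. Its proof uses a Hopf--Lax envelope of $F$, integrated over all scales as in real interpolation.

\section{Contributions}

Our first contribution is an $\ell^p$ error estimate for \eqref{eq:scheme} on smooth, strongly convex objectives (Theorem~\ref{thm:lp}). Its constant does not depend on the dimension, and it holds for $1<p\le1+(1-o(1))/\log_2\kappa$. It is valid for arbitrary gradient errors, and $\kappa$ may be measured after any diagonal rescaling if the norms are weighted accordingly. For bounded levels and thresholds, it yields \eqref{eq:moment} with a batch size that is sublinear in $d$ for each fixed condition number.

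Our second contribution is a converse (Theorem~\ref{thm:lower}). For every $\kappa>3+2\sqrt2$, we construct quadratics on which unbiased noise of polynomially small relative variance sends the iterates to infinity. This shows that both the value $3+2\sqrt2$ and the leading constant in the range of $p$ are optimal. Theorem~\ref{thm:main} combines the two results.

The lower bound concerns oracles constrained only through their mean and variance. \citet{WES} additionally assume Lipschitz continuous stochastic gradients. Our upper bounds apply to that smaller class, but we do not claim that they are sharp for it.

\section{Setting}

We summarize the assumptions here and state them formally in Appendix~\ref{sec:assumptions}. The clipping function is normalized to tend to $1$ at infinity (Assumption~\ref{ass:phi}); examples are listed in Appendix~\ref{sec:methods}.

The curvature of $F$ lies between $\kappa^{-1}\operatorname{diag}(L_i)$ and $\operatorname{diag}(L_i)$ for some $L_1,\dots,L_d>0$ (Assumption~\ref{ass:F}). If the $L_i$ are all equal, we say that $F$ has \emph{condition number at most $\kappa$}. We write $F_*=F(w_*)$ and
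\begin{equation*}
\zeta_k=g_k-\nabla F(w_k),\qquad \cN_p(y)=\sum_{i=1}^dL_i^{1-p}|y_i|^p .
\end{equation*}

For the results on batch sizes, each sample is unbiased with variance at most $\rho\|\nabla F(w)\|^2$ (Assumption~\ref{ass:oracle}). In those results the levels and thresholds are bounded and $\sum_k\gamma_k=\infty$ (Assumption~\ref{ass:schedule}).

For a fixed clipping function and schedule, we define the \emph{critical batch size} $B_*(d,\kappa)$ as the least $B_0\in\N$ with the following property. The bound \eqref{eq:moment} holds for every $B\ge B_0$, every $F$ on $\R^d$ with condition number at most $\kappa$, every oracle with $\rho=1$, and every $w_1\in\R^d$.

\section{Convergence Analysis}

We begin with two estimates for a single step. For the first, let
\begin{equation}\label{eq:V}
F_\tau(w)=\min_{\|z\|_\infty\le\tau}F(w-z)-F_*,\qquad
V_p(w)=(p-1)\int_0^\infty F_\tau(w)\,\tau^{p-2}\,\mathrm d\tau
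\end{equation}
for $1<p<2$. Thus $F_\tau(w)$ is the smallest gap that can be reached by moving each component at most a distance $\tau$.

\begin{lemma}\label{lem:envelope}
Let Assumptions~\ref{ass:phi} and~\ref{ass:F} hold, and let $p\in(1,2)$ satisfy
\begin{equation}\label{eq:range}
c_0:=2(1+\kappa)^{1-p}-1-\frac{4(p-1)}{2-p}>0 .
\end{equation}
There are $c,C>0$ depending only on $(\kappa,p)$, and $b\ge0$ depending only on $(\kappa,p,\phi)$, such that $V=V_p$ satisfies
\begin{equation}\label{eq:step}
V(w_{k+1})-V(w_k)\le-c\gamma_k\cN_p(\nabla F(w_k))+C\gamma_k\big(\cN_p(\zeta_k)+R_k\big)
\end{equation}
for arbitrary $g_k\in\R^d$ and $\gamma_k,\beta_k>0$, where
\begin{equation*}
R_k=\sum_{i=1}^dL_i^{1-p}(L_i\gamma_k+b\beta_k)^p .
\end{equation*}
For $\phi=\sign$ one may take $b=0$.
\end{lemma}

For small $\kappa$, a simpler function reaches the exponent $2$.

\begin{lemma}\label{lem:cubic}
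Let Assumptions~\ref{ass:phi} and~\ref{ass:F} hold with $\kappa<3+2\sqrt2$. Then the conclusion of Lemma~\ref{lem:envelope} holds for $p=2$ and $V(w)=\frac13\sum_iL_i|(w-w_*)_i|^3$.
\end{lemma}

We call $(\kappa,p)$ \emph{admissible} if it is covered by one of these lemmas.

\begin{remark}\label{rem:range}
For every $\kappa\ge1$, the exponent $p=1+1/(10+4\ln(1+\kappa))$ gives $c_0\ge\frac12$, and $c,C$ can then be taken to be absolute constants. If $p=1+s/\log_2\kappa$ with fixed $s\in(0,1)$, then $c_0\to2^{1-s}-1>0$ as $\kappa\to\infty$. Hence there are admissible exponents of the form $p=1+(1-o(1))/\log_2\kappa$.
\end{remark}

Summation gives the main error estimate. All proofs are collected in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:lp}
Let Assumptions~\ref{ass:phi} and~\ref{ass:F} hold and let $(\kappa,p)$ be admissible. There is a constant $C=C(\kappa,p)$ such that every sequence generated by \eqref{eq:scheme} satisfies, for all $K\in\N$,
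\begin{equation}\label{eq:lp}
\begin{aligned}
\sum_{k=1}^K\gamma_k\cN_p(\nabla F(w_k))
&\le C\big(F(w_1)-F_*\big)\|w_1-w_*\|_\infty^{p-1}\\
&\quad+C\sum_{k=1}^K\gamma_k\big(\cN_p(\zeta_k)+R_k\big).
\end{aligned}
\end{equation}
\end{theorem}

For signSGD, this takes a familiar form with $\ell^p$ in place of $\ell^1$.

\begin{corollary}\label{cor:sign}
In Theorem~\ref{thm:lp}, let $\phi=\sign$, $L_i=L$ and $\gamma_k=\gamma$. If $\E[(\zeta_k)_i^2]\le\sigma_i^2/B$ for all $k$ and $i$, then
\begin{align*}
\frac1K\sum_{k=1}^K\E\big[\|\nabla F(w_k)\|_p^p\big]
&\le C\,\frac{(F(w_1)-F_*)(L\|w_1-w_*\|_\infty)^{p-1}}{\gamma K}\\
&\quad+Cd(L\gamma)^p+C\frac{\|\sigma\|_p^p}{B^{p/2}} .
\end{align*}
\end{corollary}

In Euclidean terms, the contribution of the noise to the average gradient norm is therefore at most of order $d^{1/p-1/2}\|\sigma\|/\sqrt B$. The $\ell^1$ estimate gives $d^{1/2}\|\sigma\|/\sqrt B$. When the noise is relative, we obtain the moment bound.

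\begin{corollary}\label{cor:moment}
Let Assumptions~\ref{ass:phi}--\ref{ass:schedule} hold with all $L_i$ equal, and let $(\kappa,p)$ be admissible. There is a constant $C=C(\kappa,p)$ such that
\begin{equation*}
B\ge C\rho\,d^{2/p-1}
\end{equation*}
implies $\sup_k\E[\exp(s\|w_k-w_*\|)]<\infty$ for some $s>0$. In particular, \eqref{eq:moment} holds. If also $\phi=\sign$ and $\gamma_k\to0$, then $\min_{k\le K}\E[\|\nabla F(w_k)\|_p^p]\to0$ as $K\to\infty$.
\end{corollary}

\section{Divergence Analysis}

The restrictions on $\kappa$ and $p$ above reflect an actual instability.

\begin{theorem}\label{thm:lower}
For every $\kappa>3+2\sqrt2$ there are $\bar p=\bar p(\kappa)\in(1,2)$ and $C=C(\kappa)$, with
\begin{equation*}
\bar p(\kappa)\le1+\frac{1+o(1)}{\log_2\kappa}\qquad(\kappa\to\infty),
\end{equation*}
for which the following holds. Let Assumptions~\ref{ass:phi} and~\ref{ass:schedule} hold, and let $d\ge C$ and $B\in\N$. Then there are a quadratic $F$ on $\R^d$ with condition number at most $\kappa$, an oracle satisfying Assumption~\ref{ass:oracle} with
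\begin{equation*}
\rho\le CB\,d^{1-2/\bar p},
\end{equation*}
and an initial value $w_1$ such that $\Prob(\|w_k\|\to\infty)\ge0.99$. If $B=1$, then in addition
\begin{equation}\label{eq:smallp}
\|\zeta_k\|_p^p\le Cd^{1-p/\bar p}\|\nabla F(w_k)\|_p^p
\quad\text{for all }k\in\N,\ p\in[1,2].
\end{equation}
\end{theorem}

\begin{remark}
It follows that \eqref{eq:lp} cannot hold with a dimension-free constant for any $p\in(\bar p,2]$. For large $d$, \eqref{eq:smallp} would allow us to absorb the errors into the left-hand side. The weighted averages of $\|\nabla F(w_k)\|_p^p$ would then be bounded, which contradicts divergence.
\end{remark}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:phi} and~\ref{ass:schedule} hold.
\begin{enumerate}
\item If $1\le\kappa<3+2\sqrt2$, then $\sup_dB_*(d,\kappa)<\infty$.
\item If $\kappa>3+2\sqrt2$, there are $c,C>0$ and $0<\theta_-\le\theta_+<1$, all depending only on $\kappa$, such that
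\begin{equation*}
c\,d^{\theta_-}\le B_*(d,\kappa)\le C\,d^{\theta_+}\quad\text{for all }d\in\N .
\end{equation*}
\item The exponents can be chosen so that
\begin{equation*}
\lim_{\kappa\to\infty}(1-\theta_-)\log_2\kappa=\lim_{\kappa\to\infty}(1-\theta_+)\log_2\kappa=2 .
\end{equation*}
\end{enumerate}
\end{theorem}

\section{Conclusions}

In the setting studied here, the noise that component-wise clipping tolerates is independent of the dimension for $\kappa<3+2\sqrt2$ and decays polynomially with the dimension for $\kappa>3+2\sqrt2$. Clipping by the Euclidean norm has no such transition, see Appendix~\ref{sec:strategy}. The instability is driven by oscillations, so it is not visible in the equilibria of the expected step.

We have not determined the exact exponent for a given finite $\kappa$, nor the behaviour at $\kappa=3+2\sqrt2$. It also remains open whether smaller batches suffice when the sample gradients have dimension-free Lipschitz constants. Our stability results do not cover unbounded thresholds, which arise in \eqref{eq:soft} when $\gamma_k$ is fixed and $\alpha_k\to0$.

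\appendix

\section{Elaboration on Proof Strategy}\label{sec:strategy}

The usual analysis of signSGD starts from
\begin{equation*}
\langle\nabla F(w_k),\sign(g_k)\rangle\ge\|\nabla F(w_k)\|_1-2\|\zeta_k\|_1 .
\end{equation*}
It loses a factor $\sqrt d$ when the gradient is concentrated in a few components and the error is spread over all of them. For the norm-wise direction $u_k=\phi(\|g_k\|/\beta_k)g_k/\|g_k\|$, we instead have
\begin{equation*}
\langle\nabla F(w_k),u_k\rangle\ge\langle g_k,u_k\rangle-\|\zeta_k\|
\ge\tfrac12\|\nabla F(w_k)\|-\tfrac32\|\zeta_k\|-C_\phi\beta_k .
\end{equation*}
For $\rho=1$, a batch of size $16$ thus gives a negative drift far from $w_*$, whatever $d$ and $\kappa$ are.

Widely spread errors can increase $F$ quickly, but what they add is mostly removed by a short motion of each component. The envelope $F_\tau$ discounts this part of the gap. We bound the growth of $F_\tau$ through the variation of $\Pi(\tau)=-\partial_\tau F_\tau$ over the scales below $(1+\kappa)\tau$. This bound is linear in $\Pi$, so it can be integrated against a power of $\tau$.

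The lower bound has the following informal explanation. A saturated scheme responds to the median of a fast forcing rather than its mean. A skewed oscillation with mean zero can therefore push a block of components uphill. We let a larger block generate this oscillation through the Hessian, let a still larger block drive that one, and so on. Only the last block receives noise. Each block is driven in directions orthogonal to the one in which it drives the next, so the condition number does not grow with the number of stages.

One stage can amplify the Euclidean norm of the forcing by almost $(\kappa-1)/(2\sqrt\kappa)$, which exceeds $1$ precisely when $\kappa>3+2\sqrt2$. For large $\kappa$, a stage can instead multiply the size of the entries by a factor of order $\kappa$ while keeping almost half of the $\ell^1$ norm. The quantity $\|\cdot\|_p^p$ then grows by about $\kappa^{p-1}/2$, in agreement with \eqref{eq:range}.

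\section{Setting \& Assumptions}\label{sec:assumptions}

The Euclidean norm is denoted by $\|\cdot\|$, and
\begin{equation*}
\|x\|_L^2=\sum_iL_ix_i^2,\qquad\|y\|_*^2=\sum_iy_i^2/L_i=\cN_2(y).
\end{equation*}

\begin{assumption}[Clipping function]\label{ass:phi}
The function $\phi\colon\R\to[-1,1]$ is odd and nondecreasing, and $\phi(x)\to1$ as $x\to\infty$.
\end{assumption}

For $\delta\in(0,1)$, put $b(\delta)=\inf\{x>0:\phi(x)\ge1-\delta\}$.

\begin{assumption}[Objective]\label{ass:F}
The function $F$ is differentiable, and there are $L_1,\dots,L_d>0$ and $\kappa\ge1$ such that, for all $w,x\in\R^d$,
\begin{equation*}
\frac1{2\kappa}\|x\|_L^2\le F(w+x)-F(w)-\langle\nabla F(w),x\rangle\le\frac12\|x\|_L^2 .
\end{equation*}
\end{assumption}

We use three standard consequences, see \citet[Theorems~2.1.5 and~2.1.12]{Nesterov}. With $D=\nabla F(w+x)-\nabla F(w)$ and $\Lambda=\operatorname{diag}(L_i)$,
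\begin{gather}
\tfrac12\|D\|_*^2\le F(w+x)-F(w)-\langle\nabla F(w),x\rangle,\qquad\|D\|_*\le\|x\|_L,\label{eq:coco}\\
\Big\|D-\frac{1+\kappa^{-1}}2\Lambda x\Big\|_*\le\frac{1-\kappa^{-1}}2\|x\|_L .\label{eq:sector}
\end{gather}

\begin{assumption}[Relative variance]\label{ass:oracle}
There are a random variable $\xi$ and a measurable map $g$ such that, for all $w\in\R^d$,
\begin{equation*}
\E[g(w,\xi)]=\nabla F(w),\qquad
\E\big[\|g(w,\xi)-\nabla F(w)\|^2\big]\le\rho\|\nabla F(w)\|^2 .
\end{equation*}
Moreover, $g_k=B^{-1}\sum_{j=1}^Bg(w_k,\xi_{k,j})$, where the $\xi_{k,j}$ are independent copies of $\xi$.
\end{assumption}

\begin{assumption}[Schedule]\label{ass:schedule}
The sequences $(\gamma_k)$ and $(\beta_k)$ are deterministic, $0<\gamma_k\le\bar\gamma$ and $0<\beta_k\le\bar\beta$ for some constants $\bar\gamma,\bar\beta$, and $\sum_k\gamma_k=\infty$.
\end{assumption}

\section{Example Methods}\label{sec:methods}

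\begin{example}
The scheme \eqref{eq:soft} satisfies Assumption~\ref{ass:phi} with $b(\delta)=(1-\delta)/\delta$. Assumption~\ref{ass:schedule} holds for constant $\alpha_k$ and $\gamma_k$. It also holds for bounded, non-summable $\alpha_k$ with $\gamma_k$ proportional to $\alpha_k$.
\end{example}

\begin{example}
The arctangent scheme $w_{k+1}=w_k-\arctan(\alpha g_k)$ corresponds to $\phi=\frac2\pi\arctan$, $\gamma_k=\frac\pi2$ and $\beta_k=1/\alpha$.
\end{example}

\begin{example}
Hard clipping has $\phi(x)=\max\{-1,\min\{1,x\}\}$ and $b(\delta)=1-\delta$. For signSGD, $b(\delta)=0$ and the threshold plays no role.
\end{example}

The logarithmic and trigonometric examples of \citet{WES} are not covered, since the first is unbounded and the second is not monotone.

\section{Proofs}\label{sec:proofs}

\subsection{Upper Bounds}

We make two observations that are shared by Lemmas~\ref{lem:envelope} and~\ref{lem:cubic}. Fix $w,g\in\R^d$, $\beta>0$ and $\delta\in(0,1)$. Write $b=b(\delta)$ and
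\begin{equation*}
n_i=|g_i-\partial_iF(w)|+b\beta,\qquad
S(y)=\{i:y_i\ne0,\ \sign(y_i)g_i\le b\beta\}.
\end{equation*}
Outside $S(y)$ we have $y_i\phi(g_i/\beta)\ge(1-\delta)|y_i|$. Hence, for every $y\in\R^d$,
\begin{gather}
\langle y,\phi(g/\beta)\rangle\ge(1-\delta)\|y\|_1-2\sum_{i\in S(y)}|y_i|,\label{eq:mis1}\\
|y_i|\le|y_i-g_i|+b\beta\le|y_i-\partial_iF(w)|+n_i\quad\text{for }i\in S(y).\label{eq:mis2}
\end{gather}

Next, to prove \eqref{eq:step} it suffices to find, at each $w$, a subgradient $y$ of $V$ such that
\begin{equation}\label{eq:static}
\langle y,\phi(g/\beta)\rangle\ge c\,\cN_p(\nabla F(w))-C\cN_p(n)\quad\text{for all }g,\beta .
\end{equation}
Indeed, take $w=w_{k+1}$, $g=g_k$ and $\beta=\beta_k$. Then
\begin{equation*}
V(w_{k+1})-V(w_k)\le-\gamma_k\langle y,\phi(g_k/\beta_k)\rangle .
\end{equation*}
By H\"older's inequality and \eqref{eq:coco}, $D=\nabla F(w_{k+1})-\nabla F(w_k)$ satisfies
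\begin{equation*}
\cN_p(D)\le\Big(\sum_iL_i\Big)^{1-p/2}\|D\|_*^p\le\gamma_k^p\sum_iL_i\le R_k .
\end{equation*}
Since $n_i\le|(\zeta_k)_i|+|D_i|+b\beta_k$ and $\cN_p(x+x')\le2\cN_p(x)+2\cN_p(x')$, we obtain \eqref{eq:step} after changing $c$ and $C$.

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Put $\eta=p-1$, $\delta=c_0/2$ and $\mathrm d\mu(\tau)=\eta\tau^{\eta-1}\,\mathrm d\tau$. Fix $w$. Let $z_\tau$ be the minimizer in \eqref{eq:V}, which is unique and continuous in $\tau$, and set
\begin{equation*}
y_\tau=\nabla F(w-z_\tau),\qquad\Pi(\tau)=\|y_\tau\|_1,\qquad I=\int_0^\infty\Pi\,\mathrm d\mu .
\end{equation*}
Both $F_\tau(w)$ and $y_\tau$ vanish for $\tau\ge\|w-w_*\|_\infty$.

\emph{Step 1: the envelope.} The optimality conditions give $(y_\tau)_i(z_\tau)_i=\tau|(y_\tau)_i|$. By convexity of $F$ at $w-z_\tau$,
\begin{equation*}
F_s(w')\ge F_\tau(w)+\langle y_\tau,w'-w\rangle-(s-\tau)\Pi(\tau)
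\end{equation*}
for all $w'\in\R^d$ and $s\ge0$. Consequently, $V_p$ is convex and $y=\int y_\tau\,\mathrm d\mu$ is a subgradient at $w$. Moreover, $\Pi$ is nonincreasing and $F_\tau(w)=\int_\tau^\infty\Pi(t)\,\mathrm dt$. From \eqref{eq:coco} we get
\begin{equation}\label{eq:close}
\tfrac12\|\nabla F(w)-y_\tau\|_*^2\le F_0(w)-F_\tau(w)-\tau\Pi(\tau)
=\tau\int_0^1\big(\Pi(t\tau)-\Pi(\tau)\big)\,\mathrm dt .
\end{equation}

\emph{Step 2: parts of $y_\tau$.} We claim that, if $0\le h_i\le|(y_\tau)_i|$ for all $i$, then
\begin{equation}\label{eq:part}
\|h\|_1\le\Pi(\tau)-\Pi((1+\kappa)\tau)+\frac{\|h\|_*^2}{2\tau}.
\end{equation}
Let $s=(1+\kappa)\tau$ and $x=z_s-z_\tau$. The optimality conditions imply $\sign((y_\tau)_i)x_i\le\kappa\tau$. Splitting $|(y_\tau)_i|$ into $|(y_\tau)_i|-h_i$ and $h_i$, we find
\begin{equation*}
-(y_\tau)_ix_i+\frac{L_i}{2\kappa}x_i^2\ge-\kappa\tau\big(|(y_\tau)_i|-h_i\big)-\frac{\kappa h_i^2}{2L_i}.
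\end{equation*}
By strong convexity, the sum of the left-hand sides is at most $F_s(w)-F_\tau(w)$, which is at most $-\kappa\tau\Pi(s)$. Division by $\kappa\tau$ proves \eqref{eq:part}.

\emph{Step 3: the components in $S(y_\tau)$.} Choose
\begin{equation*}
h_i=\big(|(y_\tau)_i|-(n_i-L_i\tau)_+\big)_+\quad\text{for }i\in S(y_\tau),
\end{equation*}
and $h_i=0$ otherwise. By \eqref{eq:mis2}, $h_i\le|(y_\tau)_i-\partial_iF(w)|+\min\{n_i,L_i\tau\}$. We also have the identity
\begin{equation*}
(n_i-L_i\tau)_++\frac{\min\{n_i,L_i\tau\}^2}{L_i\tau}=\min\Big\{n_i,\frac{n_i^2}{L_i\tau}\Big\}.
\end{equation*}
Thus \eqref{eq:close} and \eqref{eq:part} give
\begin{align*}
\sum_{i\in S(y_\tau)}|(y_\tau)_i|
&\le\Pi(\tau)-\Pi((1+\kappa)\tau)+2\int_0^1\big(\Pi(t\tau)-\Pi(\tau)\big)\,\mathrm dt\\
&\quad+\sum_i\min\Big\{n_i,\frac{n_i^2}{L_i\tau}\Big\}.
\end{align*}
Since $\int\Pi(t\tau)\,\mathrm d\mu(\tau)=t^{-\eta}I$, the $\mu$-integral of the right-hand side equals
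\begin{equation*}
\Big(1-(1+\kappa)^{-\eta}+\frac{2\eta}{1-\eta}\Big)I+\frac{\cN_p(n)}{1-\eta}.
\end{equation*}
Applying \eqref{eq:mis1} to $y_\tau$ and integrating, we conclude that
\begin{equation*}
\langle y,\phi(g/\beta)\rangle\ge\frac{c_0}2I-\frac2{1-\eta}\cN_p(n).
\end{equation*}

\emph{Step 4: a lower bound for $I$.} The upper bound in Assumption~\ref{ass:F} yields
\begin{align*}
\int_0^\tau\Pi(t)\,\mathrm dt=F_0(w)-F_\tau(w)
&\ge\sum_i\max_{0\le t\le\tau}\Big(|\partial_iF(w)|t-\frac{L_i}2t^2\Big)\\
&=\int_0^\tau\sum_i\big(|\partial_iF(w)|-L_it\big)_+\,\mathrm dt .
\end{align*}
We multiply by $\eta(1-\eta)\tau^{\eta-2}$, integrate over $\tau>0$ and use Fubini's theorem. This gives
\begin{equation*}
I\ge\sum_i\int_0^\infty\big(|\partial_iF(w)|-L_it\big)_+\,\mathrm d\mu(t)=\frac1p\,\cN_p(\nabla F(w)),
\end{equation*}
and \eqref{eq:static} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
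Let $x=w-w_*$ and $y=\nabla V(w)=(L_ix_i|x_i|)_i$. Put $a=(\kappa-1)/(\kappa+1)$, so that $2a^2<1$, and take $\delta=(1-2a^2)/2$. The vector $y'=\frac12(1+\kappa^{-1})\Lambda x$ has the same signs as $y$, and hence $S(y')=S(y)$. Applying \eqref{eq:mis2} to $y'$ and using \eqref{eq:sector}, we obtain
\begin{equation*}
\Big(\sum_{i\in S(y)}L_ix_i^2\Big)^{1/2}\le a\|x\|_L+2\|n\|_* .
\end{equation*}
By \eqref{eq:mis1} and Young's inequality,
\begin{equation*}
\langle y,\phi(g/\beta)\rangle\ge(1-\delta)\|x\|_L^2-2\big(a\|x\|_L+2\|n\|_*\big)^2
\ge\frac\delta2\|x\|_L^2-C\|n\|_*^2 .
\end{equation*}
Since $\|\nabla F(w)\|_*\le\|x\|_L$, this proves \eqref{eq:static}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp} and Corollary~\ref{cor:sign}]
In both lemmas,
\begin{equation*}
0\le V(w)\le C\big(F(w)-F_*\big)\|w-w_*\|_\infty^{p-1}.
\end{equation*}
For $V_p$ this follows from $F_\tau\le F_0$ and the vanishing of $F_\tau(w)$ for $\tau\ge\|w-w_*\|_\infty$. For the cubic function it follows from strong convexity. Summing \eqref{eq:step} proves the theorem. The corollary follows by taking expectations and applying Jensen's inequality to each $\E[|(\zeta_k)_i|^p]$.
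\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
Let $\E_k$ denote expectation conditional on the samples before step $k$. Since $p\le2$,
\begin{equation*}
\E_k\big[\|\zeta_k\|_p^p\big]\le d^{1-p/2}(\rho/B)^{p/2}\|\nabla F(w_k)\|_p^p .
\end{equation*}
Under the condition on $B$, the error term in \eqref{eq:step} is therefore at most half of the negative term in conditional expectation. From here on, constants may depend on the problem and the schedule. We obtain
\begin{equation*}
\E_k[V(w_{k+1})]-V(w_k)\le\gamma_k\big(-c\|w_k-w_*\|^p+CR_k\big),
\end{equation*}
where $(R_k)$ is bounded. If $\phi=\sign$ and $\gamma_k\to0$, then $R_k\to0$, and summation proves the last assertion.

The function $V$ is convex and lies between two positive multiples of $\|w-w_*\|^{p+1}$. For $V_p$, the lower bound follows from $F_\tau(w)\ge c(\|w-w_*\|_\infty-\tau)_+^2$. The subgradients of $V$ are thus $O(\|w-w_*\|^p)$. Hence $W=(1+V)^{1/(p+1)}$ is Lipschitz continuous and comparable to $1+\|w-w_*\|$.

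Write $W_k=W(w_k)$. Then $|W_{k+1}-W_k|\le C\gamma_k$. By concavity of the root, $\E_k[W_{k+1}-W_k]\le-c\gamma_k$ whenever $W_k$ exceeds a fixed constant. As in \citet{Hajek}, we use $\mathrm e^x\le1+x+x^2$ for $|x|\le1$ to get, for small $s>0$,
\begin{equation*}
\E\big[\mathrm e^{sW_{k+1}}\big]\le(1-c'\gamma_k)\E\big[\mathrm e^{sW_k}\big]+C'\gamma_k,\qquad0<c'\bar\gamma\le1 .
\end{equation*}
By induction, $\E[\mathrm e^{sW_k}]\le\max\{\mathrm e^{sW_1},C'/c'\}$.
\end{proof}

\subsection{The Quadratic Objective}

Let $G$ be a finite vector space over $\mathbb F_2$ with $N\ge4$ elements, and let $\chi_l(a)=(-1)^{l\cdot a}$. For $x\colon G\to\R$ write
\begin{equation*}
\hat x(l)=\frac1N\sum_{a\in G}x(a)\chi_l(a),\qquad x=\sum_{l\in G}\hat x(l)\chi_l,\qquad x^\circ=(\hat x(l))_{l\ne0}.
\end{equation*}
A \emph{pattern} is a function $P\colon G\to\{-1,1\}$ such that $\hat P(0)=u\in(0,1)$ and $|\hat P(l)|$ has the same value $\nu$ for all $l\ne0$. Parseval's identity gives
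\begin{equation}\label{eq:parseval}
(N-1)\nu^2=1-u^2 .
\end{equation}
We use two families of patterns.
\begin{enumerate}
\item[(a)] On $G=\mathbb F_2^n\times\mathbb F_2^n$, the bent function $P(a,a')=(-1)^{a\cdot a'}$ of \citet{Rothaus} has $u=\nu=2^{-n}$.
\item[(b)] The function that equals $-1$ at the origin and $1$ elsewhere has $u=1-2/N$ and $\nu=2/N$.
\end{enumerate}

Fix a pattern and parameters $\delta\in(0,1)$, $r,J\in\N$, $m>0$ and $\lambda\ge1$. Set
\begin{equation}\label{eq:parameters}
Q=(N-1)r,\qquad\Gamma=\frac{rm(1-u)}{(1+3\delta)\nu},\qquad\omega=\frac\lambda{rm}.
\end{equation}
Consider a tree of depth $J$ with root $o$, in which each internal node $v$ has children $vl$, $l\in G\setminus\{0\}$. A node $v$ at depth $|v|=j$ owns $r^j$ components for each $a\in G$. Depth $j$ then owns $NQ^j$ components, and the tree fits into $\R^d$ whenever $d\ge2NQ^J$.

Let $x_v(a)$ be the mean of the components of $w$ labelled $(v,a)$. Let $\mathcal S$ be the subspace on which components with the same label agree and unused components vanish. Define
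\begin{gather}
q_o=\hat x_o(0),\qquad q_{vl}=\hat x_{vl}(0)-m\hat x_v(l),\nonumber\\
F(w)=\frac N2\sum_vr^{|v|}\big(q_v^2+\lambda\|x_v^\circ\|^2\big)+\frac12\operatorname{dist}(w,\mathcal S)^2 .\label{eq:F}
\end{gather}

The numbers $(Nr^{|v|})^{1/2}\hat x_v(l)$ are orthonormal coordinates on $\mathcal S$, and each of them occurs in at most one $q_{v'}$. The Hessian is therefore orthogonally equivalent to a direct sum of scalars $1$ and $\lambda$ and of blocks
\begin{equation*}
\begin{pmatrix}1&-M\\-M&M^2+\lambda\end{pmatrix},\qquad M=m\sqrt r .
\end{equation*}
Both scalars lie between the eigenvalues of this block. Thus the condition number $\kappa_F$ does not depend on $J$, and
\begin{equation}\label{eq:kappa}
\kappa_F+2+\kappa_F^{-1}=(1+M^2+\lambda)^2/\lambda .
\end{equation}
For $w\in\mathcal S$, the gradient lies in $\mathcal S$, and its components at $v$ are given by
\begin{equation}\label{eq:gradient}
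\nabla_vF=q_v+\sum_{l\ne0}\big(\lambda\hat x_v(l)-rm\,q_{vl}\big)\chi_l,
\end{equation}
where the terms $q_{vl}$ are omitted at leaves. For every $w\in\R^d$, the mean of the root components of $\nabla F(w)$ is $q_o(w)$.

\begin{proposition}\label{prop:cascade}
For each pattern $P$ and $\delta\in(0,1)$ there is an $\eps_0\in(0,1)$ with the following property. Suppose that
\begin{equation}\label{eq:conditions}
m\nu\le(1-\delta)u,\qquad\omega\le\eps_0,\qquad\Gamma\ge1/\eps_0 .
\end{equation}
Let Assumptions~\ref{ass:phi} and~\ref{ass:schedule} hold, let $J,B\in\N$ and $d\ge2NQ^J$, and let $F$ be given by \eqref{eq:F}. Then there are $w_1\in\R^d$ and a Borel map $z\colon\R^d\to\R^d$ with
\begin{equation}\label{eq:z}
\|z(w)\|_p^p\le16N(Q\Gamma^{-p})^J\|\nabla F(w)\|_p^p,\qquad w\in\R^d,\ p\in[1,2],
\end{equation}
such that the scheme with batch size $B$ and the oracle
\begin{equation}\label{eq:oracle}
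g(w,\xi)=\nabla F(w)+\Big(1-\frac\xi{\pi_0}\Big)z(w),\qquad
\xi\sim\operatorname{Bernoulli}(\pi_0),\quad\pi_0=\frac{\eps_0}{2B},
\end{equation}
satisfies $\Prob(\|w_k\|\to\infty)\ge0.99$.
\end{proposition}

\begin{proof}
An \emph{action} is a choice of a sign $\sigma_v$ for each leaf $v$. Given an action, let $z(w)$ equal $-4\Gamma^{-J}q_o(w)\sigma_v$ on all components of the leaf $v$, and $0$ outside the leaves. Then \eqref{eq:z} holds, whichever action is chosen. Call a step \emph{clean} if all its $B$ samples have $\xi=0$. A step fails to be clean with probability at most $\eps_0/2$.

We first allow the action to depend on the entire past. In return, we allow an opponent to choose each pair $(\gamma_k,\beta_k)$ from the countable set of pairs in the given schedule. The opponent sees the past and the current action, but not the current batch. Steps 1--5 give a strategy that succeeds against every opponent. Step 6 removes the dependence on the past.

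\emph{Step 1: the strategy.} Put
\begin{equation*}
\eps=\frac{\delta u(1-u)\nu}{40N},\qquad\eps_0=\frac{\eps^3}{C_0},
\end{equation*}
where $C_0=C_0(P,\delta)\ge1$ is specified in Step 5. Define the time by $t_{k+1}=t_k+\gamma_k$, with $t_1$ large, and the amplitudes by $A_j=\eps\Gamma^{-j}t$. Initially the root components equal $\eps t_1$ and all others vanish. By \eqref{eq:gradient}, the iterates stay in $\mathcal S$, and $x_v$ remains a constant function on $G$ at each leaf.

For each depth $j\in\{0,\dots,J\}$, we group the steps into consecutive \emph{periods}. A period starting at time $t'$ has nominal length $T=A_{j+1}(t')/\eps^2\le t'$, and it ends at the first $t_k\ge t'+T$. We take $t_1$ so large that
\begin{equation*}
\bar\gamma\le\eps T\ \text{ for all periods},\qquad\phi\big(\delta A_J(t_1)/\bar\beta\big)\ge1-\eps .
\end{equation*}
In particular, a period lasts at most $(1+\eps)T$. On each period define
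\begin{equation*}
\psi_j(t)=\Big(\min\Big\{1,\frac{t-t'}{\eps T},\frac{t'+T-t}{\eps T}\Big\}\Big)_+ .
\end{equation*}

During a period, each internal node $v$ at depth $j$ has a \emph{command} of the form $s_v^*=\sigma_vP(\cdot+a_v)$, with $\sigma_v=\pm1$ and $a_v\in G$. We define targets and errors by
\begin{align*}
q_o^*&=A_0,&e_o&=q_o-q_o^*,\\
q_{vl}^*&=\psi_jA_{j+1}\hat s_v^*(l)/\nu,&e_{vl}&=q_{vl}-\omega\hat x_v(l)-q_{vl}^* .
\end{align*}
All errors vanish initially. The targets are continuous in $t$, because $\psi_j=0$ when the command changes. Their slopes are at most $\eps+2A_{j+1}(t')/(\eps T)=3\eps$ in absolute value.

At the start of each of its periods, every node chooses $\sigma_v$ so that $\sigma_ve_v=-|e_v|$. At the leaves, this defines the action. An internal node also chooses $a_v$ to minimize $\langle x_v^\circ,(s_v^*)^\circ\rangle$. As a function of $a_v$, this inner product has mean zero and mean square $\nu^2\|x_v^\circ\|^2$. Therefore the minimum satisfies
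\begin{equation}\label{eq:greedy}
\langle x_v^\circ,(s_v^*)^\circ\rangle\le-\frac\nu N\|x_v^\circ\| .
\end{equation}

\emph{Step 2: a good event.} Let $\mathcal E$ be the event that, in each period at depth $J$, the steps that are not clean have total duration at most $3\eps T$. Within a period, let $X$ be this duration so far and let $Y$ be the elapsed time. Since $\mathrm e^x-1\le2x$ on $[0,1]$, the process $\exp((X-\eps Y)/\bar\gamma)$ is a supermartingale. As $Y\le2T$, the maximal inequality bounds the conditional probability that $X$ exceeds $3\eps T$ by $\exp(-\eps T/\bar\gamma)$.

The nominal lengths are at least $h(1+h)^it_1$, $i=0,1,\dots$, where $h=\Gamma^{-J-1}/\eps$. A union bound shows that $\Prob(\mathcal E)\to1$ as $t_1\to\infty$, uniformly over the opponents.

We prove by induction on the step that, on $\mathcal E$,
\begin{equation}\label{eq:invariant}
|e_v|\le\eps A_{|v|},\qquad\omega\|x_v^\circ\|\le\eps A_{|v|+1}\quad\text{for all nodes }v .
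\end{equation}
This is true initially. Assume that it holds at all earlier steps. At those steps we also have $|q_v|\le(1+2\eps)A_{|v|}$.

\emph{Step 3: the nodes follow their commands.} Write the increment of $x_v$ in step $k$ as $\gamma_ks_v$, so that $\|s_v\|_\infty\le1$. At an internal node, $s_v=\phi(-\nabla_vF/\beta_k)$. With $j=|v|$, equations \eqref{eq:parameters} and \eqref{eq:gradient} give
\begin{equation}\label{eq:force}
-\nabla_vF=f_v+rm\sum_{l\ne0}e_{vl}\chi_l,\qquad
f_v=-q_v+\psi_j\frac{(1+3\delta)A_j}{1-u}\big(s_v^*-\sigma_vu\big).
\end{equation}
By \eqref{eq:invariant} and the choice of $\eps$,
\begin{equation*}
rm\sum_{l\ne0}|e_{vl}|\le\frac{N\eps\nu(1+3\delta)}{1-u}A_j\le\delta A_j,\qquad|q_v|\le(1+\delta)A_j .
\end{equation*}
If $\psi_j=1$, it follows that $-s_v^*\nabla_vF\ge\delta A_j$ pointwise on $G$, and hence $\|s_v-s_v^*\|_\infty\le\eps$. The steps that start with $\psi_j<1$ have total duration at most $4\eps T$. If $\Delta$ denotes the change over a completed period, we obtain
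\begin{equation}\label{eq:follow}
\|\Delta x_v-Ts_v^*\|_\infty\le11\eps T .
\end{equation}

In a clean step, the gradient estimate at a leaf is $q_v-4\Gamma^{-J}q_o\sigma_v$. Since $q_o\ge(1-\eps)A_0$, its product with $-\sigma_v$ is at least $A_J$. Thus $\sigma_vs_v\ge1-\eps$ in clean steps. On $\mathcal E$, this gives $\sigma_v\Delta\hat x_v(0)\ge(1-7\eps)T$. Consequently every node, whether internal or a leaf, satisfies
\begin{equation}\label{eq:output}
\sigma_v\Delta\hat x_v(0)\ge(u-11\eps)T .
\end{equation}

\emph{Step 4: drift over one period.} Below, vectors without $\Delta$ in a statement about a period are evaluated at its start. For an internal node, \eqref{eq:greedy}, \eqref{eq:follow} and Parseval's identity yield
\begin{equation}\label{eq:drift1}
\langle x_v^\circ,\Delta x_v^\circ\rangle\le-\frac\nu{2N}T\|x_v^\circ\| .
\end{equation}

Next consider the vector $e=(e_{vl})_{l\ne0}$ of errors of the children of $v$. The increment of $e_{vl}$ in step $k$ differs from
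\begin{equation}\label{eq:increment}
\gamma_k\big(\hat s_{vl}(0)-(m+\omega)\hat s_v(l)\big)
\end{equation}
by at most $3\eps\gamma_k$. Since $m+\omega\le2/\nu$, the speed of $e$ is bounded in terms of $P$ alone.

The function $f_v$ in \eqref{eq:force} is constant on each of the two level sets of $s_v^*$. Hence $s^0=\phi(f_v/\beta_k)$ is a constant plus a multiple of $s_v^*$ with coefficient in $[-1,1]$. In particular, $|\hat s^0(l)|\le\nu$ for $l\ne0$. Monotonicity of $\phi$ gives $(s_v-s^0)\sum_le_{vl}\chi_l\ge0$ pointwise. Averaging over $G$, we find that at every step
\begin{equation}\label{eq:passive}
\sum_{l\ne0}e_{vl}\hat s_v(l)\ge\sum_{l\ne0}e_{vl}\hat s^0(l)\ge-\nu\|e\|_1 .
\end{equation}

Now take a completed period of the children, with nominal length $T$. Replacing $e$ in \eqref{eq:passive} by its value at the start of the period changes each side by at most $C_PT$. Combining this with \eqref{eq:output}, \eqref{eq:increment} and the choice of the signs, we get
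\begin{equation}\label{eq:drift2}
\begin{aligned}
\langle e,\Delta e\rangle
&\le\Big(-u+11\eps+(1+\eps)\big((m+\omega)\nu+3\eps\big)\Big)T\|e\|_1+C_P'T^2\\
&\le-\frac{\delta u}2T\|e\|+C_P'T^2 .
\end{aligned}
\end{equation}
Here we used that the bracket is at most $-\delta u+17\eps$ by \eqref{eq:conditions}. The same bound holds for the scalar $e=e_o$, whose increment has no term from a parent.

\emph{Step 5: closing the induction.} Let $y$ be any of the vectors in \eqref{eq:drift1} and \eqref{eq:drift2}, with its corresponding periods. There is a $D=D(P,\delta)\ge1$ such that $y$ starts at zero, has speed at most $D$, and satisfies
\begin{equation*}
\langle y,\Delta y\rangle\le-T\|y\|/D+DT^2
\end{equation*}
over each completed period. Since $\|\Delta y\|\le2DT$,
\begin{equation*}
\|y+\Delta y\|^2\le\|y\|^2-2T\|y\|/D+(2D+4D^2)T^2 .
\end{equation*}
The norm does not increase over a period if $\|y\|\ge D^2(1+2D)T$ at its start. Otherwise it increases by at most $2DT$. As the nominal lengths increase, it follows that $\|y\|\le C_0T$ throughout the current period, where
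\begin{equation*}
C_0=D^2(1+2D)+4D .
\end{equation*}
For a node at depth $j$, both $|e_v|$ and $\|x_v^\circ\|$ are therefore at most $C_0A_{j+1}/\eps^2$. The conditions $\Gamma\ge C_0/\eps^3$ and $\omega\le\eps^3/C_0$ now give \eqref{eq:invariant} at the current step.

In particular, on $\mathcal E$ we have $\|w_k\|\ge q_o(w_k)\ge\eps t_k/2$ for all $k$.

\emph{Step 6: an oracle that depends only on $w$.} Let $\ell(w)=(1+\|w\|)^{-2}$ and
\begin{equation*}
U(w)=\sup_{\text{strategies}}\ \inf_{\text{opponents}}\ \E\Big[\exp\Big(-\sum_{k\ge1}\gamma_k\ell(w_k)\Big)\Big]\in[0,1],
\end{equation*}
where the iteration starts at $w$. For the strategy above, on $\mathcal E$, the sum in the exponent is at most $4\eps^{-2}/(t_1-\bar\gamma)$. Hence $U(w_1)\ge0.99$ when $t_1$ is large enough.

After the first step of any strategy, the opponent can answer its continuation from the new point $w'$ with a payoff at most $U(w')$, up to an arbitrarily small error. There are only finitely many actions, so
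\begin{equation*}
U(w)\le\max_{\text{actions}}\ \inf_{(\gamma,\beta)}\ \mathrm e^{-\gamma\ell(w)}\,\E[U(w')] .
\end{equation*}
Only countably many points can be reached from $w_1$ in this game. At each of them, fix a maximizing action and use it to define $z(w)$. Put $z(w)=0$ elsewhere. This is a Borel map satisfying \eqref{eq:z}.

Run the scheme with this oracle and the given schedule. Iterating the last inequality, using $U\le1$ and passing to the limit gives
\begin{equation*}
0.99\le\E\Big[\exp\Big(-\sum_k\gamma_k\ell(w_k)\Big)\Big]\le\Prob\Big(\sum_k\gamma_k\ell(w_k)<\infty\Big).
\end{equation*}
Finally, $\|w_{k+1}-w_k\|\le\sqrt d\,\gamma_k$ and $\sum_k\gamma_k=\infty$. After any visit to the ball of radius $R$, the steps that start within the next unit of time contribute at least $(1+R+\sqrt d)^{-2}$ to the sum. If the sum is finite, every ball is therefore visited only finitely often, that is, $\|w_k\|\to\infty$.
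\end{proof}

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that we have parameters, depending only on $\kappa$, that satisfy \eqref{eq:conditions} and $\kappa_F\le\kappa$. Put $\bar p=\ln Q/\ln\Gamma$. By \eqref{eq:parseval} and \eqref{eq:parameters},
\begin{equation}\label{eq:ratios}
\frac Q\Gamma=\frac{(1+3\delta)(1+u)}{m\nu}>1,\qquad
\frac{\Gamma^2}Q=\frac{M^2}{(1+3\delta)^2}\cdot\frac{1-u}{1+u}.
\end{equation}
In particular, $\bar p>1$. For $d\ge2NQ$, let $J$ be the largest integer with $2NQ^J\le d$. Then $Q^J$ is comparable to $d$, so $(Q\Gamma^{-p})^J\le Cd^{1-p/\bar p}$ for $p\in[1,2]$.

The oracle \eqref{eq:oracle} is unbiased, and its variance is at most $\|z(w)\|^2/\pi_0$. Thus \eqref{eq:z} gives the claimed bound on $\rho$. For $B=1$ we have $|1-\xi/\pi_0|\le2/\eps_0$, which gives \eqref{eq:smallp}. Divergence follows from Proposition~\ref{prop:cascade}. It remains to choose the parameters.

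\emph{Any $\kappa>3+2\sqrt2$.} Let $M=(\kappa-1)/(2\sqrt\kappa)>1$ and $\lambda=1+M^2$. Then $\kappa_F=\kappa$ by \eqref{eq:kappa}. Choose a pattern of type (a) and a number $\delta$, with $u$ and $\delta$ so small that the second ratio in \eqref{eq:ratios} exceeds $1$. Put $m=M/\sqrt r$. As $r\to\infty$, we have $m\to0$, $\omega\to0$ and $\Gamma\to\infty$. Thus \eqref{eq:conditions} holds for large $r$, and $\Gamma^2>Q$ means that $\bar p<2$.

\emph{Large $\kappa$.} Fix a pattern of type (b) and $\delta\in(0,1)$, and put $m=(1-\delta)u/\nu$ and $\lambda=\eps_0rm$. For large $r$, we have $\lambda\ge1$ and \eqref{eq:conditions} holds. By \eqref{eq:kappa}, $\kappa_F\le C_1r$ with $C_1=C_1(P,\delta)$. Take $r=\lfloor\kappa/C_1\rfloor$. Then $\ln\Gamma=\ln\kappa+O(1)$, and so
\begin{equation*}
\lim_{\kappa\to\infty}(\bar p-1)\log_2\kappa=\log_2\frac Q\Gamma
=\log_2\frac{(1+3\delta)(1+u)}{(1-\delta)u}.
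\end{equation*}
The right-hand side tends to $1$ as $N\to\infty$ and $\delta\to0$. Letting $N$ and $1/\delta$ grow sufficiently slowly with $\kappa$ gives the asymptotic bound on $\bar p(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Corollary~\ref{cor:moment} with $p=2$. For part (2), choose an admissible $p$ as in Remark~\ref{rem:range}, and put $\theta_+=2/p-1$ and $\theta_-=2/\bar p-1$. Corollary~\ref{cor:moment} gives the upper bound.

For large $d$, Theorem~\ref{thm:lower} with $B=\lfloor d^{\theta_-}/C\rfloor$ provides an oracle with $\rho\le1$ for which the iterates diverge with positive probability. By Fatou's lemma, \eqref{eq:moment} then fails. This gives the lower bound; the remaining finitely many $d$ are covered by $B_*\ge1$.

The two bounds force $\theta_-\le\theta_+$, that is, $p\le\bar p$. By Remark~\ref{rem:range} and Theorem~\ref{thm:lower}, we may therefore arrange that both $(p-1)\log_2\kappa$ and $(\bar p-1)\log_2\kappa$ tend to $1$. This proves part (3).
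\end{proof}

\end{document}
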